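# On the Learnability of Random Node Initialization: Tight Bounds and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node initialization (RNI) gives every node of a graph a random number, and it makes message-passing networks universal. Whether gradient descent can find the weights that this universality promises, and at what cost, has remained open. We answer the question for fixed-depth ReLU networks with one uniform random number per node, by bounding their *feature-label alignment* at initialization from both sides.

① On arbitrary $n$-node graphs, SGD on all layers learns thresholds of counts of subgraphs with $k$ edges, using width, time and samples $n^{O(k)}$. One round of message passing suffices.

② If two bounded-degree graphs agree on all such counts and $k\le n^{1/30}$, then noisy gradient descent on networks of width at least $n$ needs resources $n^{\Omega(k)}$ to tell them apart, inside or outside the kernel regime.

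In this range, the cost of separating a pair is therefore $n^{\Theta(k)}$, where $k$ is the size of the smallest subgraph whose counts differ. Polynomial-time training goes beyond every fixed level of the Weisfeiler–Leman hierarchy. Yet it fails on a pair of cubic graphs that a polynomial-size network of the same architecture separates.

## 1 Introduction

Message-passing graph neural networks (GNNs) are widely used on molecules, social networks and recommendation data. They cannot separate graphs that the Weisfeiler–Leman (WL) test confuses [Xu et al., 2019; Morris et al., 2019]. For example, they give the same output on a hexagon and on two triangles.

Random node initialization is a simple remedy. Each node receives a fresh random feature whenever the graph is presented. Abboud et al. [2021] proved that one uniform number per node makes GNNs with global readout universal, and Sato et al. [2021] showed that random features allow GNNs to recognize local substructures.

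These are existence theorems. They do not say ① whether gradient descent finds suitable weights, ② how many examples it needs before its answers stop depending on the random draw, or ③ which tasks stay out of reach although a small network solves them. Abboud et al. observed that RNI slows training. Morris et al. [2024] list two related challenges: proving that training reaches expressive weights, and understanding the generalization of architectures beyond WL.

Our starting point is an idea of Cong et al. [2024], who study temporal graph learning. They replace the yes-or-no WL criterion by the *feature-label alignment* (FLA), which measures how far the weights must move from initialization to fit the labels. An online regret argument then turns FLA into an error bound on non-stationary data. This suits RNI well. A universal model passes every WL-style test, so the remaining question is how large its FLA is.

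**Contributions.**

- (*Upper bound*) Theorem 1 shows that SGD learns every labeling of order $k$, including thresholds of $k$-edge subgraph counts, to error $\epsilon$ at cost $(n/\epsilon)^{O(k)}$.
- (*Lower bound*) Theorem 2 bounds the FLA and the cost of noisy gradient descent from below by $n^{\Omega(k)}$. Corollary 1 combines the two theorems into a result that is tight for each individual pair of graphs, up to constants in the exponent.
- (*Separation*) Section 4 gives a task that a polynomial-size RNI network solves, but that costs $\exp(n^{\Omega(1)})$ to learn by noisy gradient descent.

## 2 Related works and preliminaries

**Expressive power of RNI.** Grohe [2023] characterizes bounded-depth GNNs of polynomial size with RNI in terms of threshold circuits. Kanatsoulis and Ribeiro [2024] count small substructures using moments of GNN outputs under random inputs. Nerem et al. [2026] study the expressive power of random features across graph sizes. Pellizzoni et al. [2024] bound the sample complexity of node-individualized GNNs.

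**Training GNNs.** Du et al. [2019] analyze an infinite-width kernel without RNI, and Franks et al. [2024] analyze gradient flow on linear GNNs. Closest to our upper bound, Puny et al. [2020] add an attention module to an RNI network and show that its components can learn the 2-WL update. Davidson and Dym [2025] conjecture that poor separation at initialization is hard to overcome by training. Theorem 2 proves a statement of this kind for RNI.

**Borrowed techniques.** FLA and its use in online analysis go back to Arora et al. [2019] and Cao and Gu [2019]. Analyzing the output layer while the hidden layers barely move follows Daniely [2017]. Comparing noisy gradient descent with a label-free process is due to Abbe and Sandon [2020], and Abbe et al. [2025] combine it with alignment at initialization for parities. Other tools are credited where they are used.

**Notation.** Graphs are simple, have node set $[n]$ with $n\ge2$, and have maximum degree at most $\Delta\le n$. A *pattern* is a graph without isolated nodes. We write $\mathrm{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. The empty pattern has count $1$. Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$.

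## 3 Learnability of random node initialization

Section 3.1 defines the model and the algorithm, Section 3.2 states the results, and Section 3.3 discusses them.

### 3.1 Problem setting

**Network.** Let $\sigma$ be the ReLU. For a matrix $W$ with $m$ rows, put $\Phi_W(x)=m^{-1/2}\sigma(W(x,1))$. Let $r_1,\dots,r_n$ be independent and uniform on $[0,1]$, as in Abboud et al. [2021]. With $L\ge1$ rounds, the network computes

$$h_v^{0}=\Phi_{W^0}(r_v),\qquad h_v^{\ell}=\Phi_{W^\ell}\Big(h_v^{\ell-1},\ \frac1\Delta\sum_{u\sim v}h_u^{\ell-1}\Big)\quad(1\le \ell\le L),$$

$$\bar h_v=(h_v^0,\dots,h_v^L),\qquad z=\frac1n\sum_v\bar h_v,\qquad \phi=\Phi_{W^{L+1}}(z),\qquad f_\theta(G,r)=a\cdot\phi .$$

Pooling all layers follows Xu et al. [2019]. The parameters are $\theta=(W^0,\dots,W^{L+1},a)$. Under the initial law $\pi$ all entries are independent. Those of each $W^\ell$ are $\mathcal N(0,1)$, and those of $a$ are $\mathcal N(0,m^{-2})$.

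**Training.** Let $y:\mathcal G\to\{\pm1\}$ label a set $\mathcal G$ of graphs.

> **Algorithm 1.** Draw $\theta_0\sim\pi$. For $t=0,\dots,T-1$:
> 1. Draw $B$ independent graphs from a distribution $\mathcal D_t$ on $\mathcal G$, each with a fresh $r$.
> 2. Let $g_t$ be their average gradient of the hinge loss $(1-yf_{\theta_t})_+$, computed by backpropagation with $\sigma'(0)=0$.
> 3. Set $\theta_{t+1}=\sqrt{1-\tau^2}\,\theta_t-\eta g_t+\tau\xi_t$, with a fresh $\xi_t\sim\pi$.

The choice $B=1$, $\tau=0$ is plain SGD. The choice $\tau\in(0,1]$ adds noise and matching weight decay, and $B=\infty$ denotes the population gradient. The distribution $\mathcal D_t$ may depend on the past. We write

$$\mathrm{err}_t=\Pr_{G\sim\mathcal D_t,\,r}\big[y(G)f_{\theta_t}(G,r)\le0\big].$$

### 3.2 Assumptions and main results

**Definition 1.** The labeling $y$ has *order at most $k$* if $y(G)p(G)\ge1$ on $\mathcal G$ for some $p=\sum_Fc_F\,\mathrm{sub}(F,\cdot)$. Here $F$ ranges over patterns with at most $k$ edges, and $\sum_F|c_F|\le n^{3k}$.

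The property $\mathrm{sub}(F,G)\ge j$ has order at most $|E(F)|$, using $p=2\,\mathrm{sub}(F,\cdot)-2j+1$. By Möbius inversion over edge sets, every isomorphism-invariant labeling of graphs with at most $k$ edges also has order at most $k$.

The FLA of Cong et al. is $\mathbf y^\top(\mathbf J\mathbf J^\top)^{-1}\mathbf y$, where $\mathbf J$ is the Jacobian at initialization. It equals the least $\|u\|^2$ subject to $\mathbf Ju=\mathbf y$. Under RNI each graph yields a continuum of inputs, so we use a population version.

**Definition 2.** For a distribution on $\mathcal G$,

$$\mathrm{FLA}_\epsilon=\inf\Big\{\|u\|^2:\ \mathbb E_{G,r}\big(1-y\langle u,\nabla_\theta f_{\theta_0}(G,r)\rangle\big)_+\le\epsilon\Big\}.$$

The upper bound places no restriction on degrees.

**Theorem 1.** *There is a constant $C=C(L)$ with the following property. Let $y$ have order at most $k$, where $1\le k\le n^2$, and let $0<\epsilon\le1/2$. Suppose that*

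$$T\ge(n/\epsilon)^{Ck},\qquad m\ge T^5,\qquad \eta=\epsilon/C,\qquad 0\le\tau\le m^{-2}.$$

1. *With probability at least $1-\epsilon$, we have $\mathrm{FLA}_\epsilon\le(n/\epsilon)^{Ck}$ for all distributions on $\mathcal G$.*
2. *For every batch size and every sequence $(\mathcal D_t)$, we have $\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\epsilon$.*

The lower bound uses the following assumption.

**Assumption 1.** The numbers $\Delta$ and $L$ are fixed, $n$ is sufficiently large in terms of them, and $m\ge n$.

The *pair task* for $(G,G')$ presents $G$ with label $+1$ or $G'$ with label $-1$, each with probability $1/2$.

**Theorem 2.** *Under Assumption 1 there are $c,C>0$, depending only on $\Delta$ and $L$, with the following property. Suppose that $G$ and $G'$ have equal counts of all patterns with at most $k$ edges, where $C\le k\le n^{1/30}$. Then the following hold for their pair task.*

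1. *$\mathbb E_{\theta\sim\pi}\big\|\mathbb E_r\nabla f_\theta(G,r)-\mathbb E_r\nabla f_\theta(G',r)\big\|^2\le n^{-ck}$.*
2. *$\mathrm{FLA}_{1/2}\ge n^{ck/2}$ with probability at least $1-n^{-ck/2}$.*
3. *For all $\eta>0$, $\tau\in(0,1]$, $B$ and $t\le T$,*

$$\mathbb E\,\mathrm{err}_t\ \ge\ \frac12-\frac{\eta m}{\tau}\sqrt{T\big(n^{-ck}+C/B\big)}.$$

For non-isomorphic $G$ and $G'$, let $k(G,G')$ be the least number of edges of a pattern whose counts differ. Let $\mathrm{cost}(G,G')$ be the infimum of $\max\{m,T,\eta,1/\tau\}$ over all parameters with $m\ge n$, $\tau>0$ and $B=\infty$ that achieve $\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le1/4$ on the pair task.

**Corollary 1.** *Under Assumption 1, every non-isomorphic pair satisfies, with $k=k(G,G')$,*

$$n^{c\min\{k,\ n^{1/30}\}}\ \le\ \mathrm{cost}(G,G')\ \le\ n^{Ck}.$$

*Proof.* Let $F$ be a smallest distinguishing pattern. The function $\pm\big(2\,\mathrm{sub}(F,\cdot)-\mathrm{sub}(F,G)-\mathrm{sub}(F,G')\big)$ shows that the task has order at most $k$. Theorem 1 with $\epsilon=1/4$ and $\tau=m^{-2}$ gives the upper bound.

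Put $k'=\min\{k-1,\lfloor n^{1/30}\rfloor\}$. If $k'\ge C$, Theorem 2(3) gives $1/4\le\mathrm{cost}^{7/2}\,n^{-ck'/2}$. Otherwise $k$ is bounded, and the lower bound follows from $m\ge n$ after decreasing $c$. ∎

Theorems 1 and 2 are proved in Appendices B and C.

### 3.3 Discussion on the bounds: insights and limitations

**Relation to the WL hierarchy.** For every $j$ there are non-isomorphic graphs with $O(j)$ nodes and degree $6$ that $j$-WL confuses. They are the uncolored versions of the graphs of Cai et al. [1992] over cubic expanders [Roberson, 2022; Neuen, 2024]. Pad them with isolated nodes. Since $j$-WL determines the counts of all patterns on at most $j$ nodes, these pairs have $k(G,G')=\Theta(j)$. Polynomial-time training therefore exceeds every fixed level of the hierarchy. Its cost $n^{\Theta(j)}$ on these pairs has the same form as the cost of running $j$-WL.

**Dependency on depth.** A pattern need not fit inside any node's receptive field. After one round, the pooled vector already encodes the adjacency matrix of a randomly relabeled copy of the graph. Any further fixed number of rounds changes only the constants in Corollary 1.

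**Limitations.** The constants in the two exponents do not match. Theorem 2 does not cover depth or degree growing with $n$, widths below $n$, deeper networks after pooling, or repeated global readouts. Its third part is informative only with noise and large batches. For noiseless SGD with small batches, we prove a lower bound only on the FLA.

## 4 A task that is expressible but not learnable

### 4.1 The graphs and the network

Let $n\ge10$ be even. Arrange $n/2$ disjoint edges, called *rungs*, in a circle. Join consecutive rungs by two *rails*, so that they form a square. If no pair of rails is crossed, we obtain the prism. If exactly one pair is crossed, we obtain the Möbius ladder. Both graphs are cubic.

**Proposition 1.** *Let $\Delta=3$ and fix $L\ge3$. For every $\epsilon>0$, some network with width and weights bounded by $\mathrm{poly}(n/\epsilon)$ solves this pair task with error at most $\epsilon$. However, $\mathrm{cost}\ge n^{cn^{1/30}}$ for all large $n$.*

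*Proof.* Fix a proper subset $I$ of the squares, and keep all rungs and only the rails in $I$. The two resulting graphs are isomorphic by a map that preserves the position of each square. An edge set with fewer than $n/2$ edges uses rails from a proper subset of the squares. Grouping edge sets by this subset shows that $k(G,G')\ge n/2$, and Corollary 1 gives the cost bound.

For the network, split $[0,1]$ into $M=\mathrm{poly}(n/\epsilon)$ equal bins, and let $c(v)$ be the bin of $r_v$. With probability at least $1-\epsilon$, these bins are distinct and every $r_v$ is at least $M^{-2}$ from the bin boundaries. Each bin indicator is then a combination of four ReLUs in layer $0$.

One ReLU computes a conjunction of bits. Hence round 1 can compute at $v$ the indicators of the bin sequences of edges starting at $v$. Round 2 can do the same for two-edge paths. Round 3 has one neuron for each six-tuple of distinct bins. It fires at $v$ when these are the bins of nodes $(v,v',u,u',w,w')$ for which $vv'u'$, $vuu'$, $vv'w'$ and $vww'$ are paths.

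Only rungs lie in two squares, so exactly two neurons fire at $v$, one for each choice of the square $vv'u'u$. Call this square *twisted* if exactly one of $c(v)<c(v')$ and $c(u)<c(u')$ holds. Each square is seen from four nodes, so the number of twisted squares is a linear function of $z$. Going once around the circle shows that this number is even in the prism and odd in the Möbius ladder. The last hidden layer computes its parity with $O(n)$ ReLUs. ∎

### 4.2 Comparison to existing results

**Comparison to universality theorems.** Theorem 1 with $k=\binom n2$ shows that SGD attains the universality of Abboud et al. [2021] for Boolean graph properties. Proposition 1 shows that efficient representations, such as those studied by Grohe [2023], do not imply efficient training.

**Comparison to the globality barrier.** Abbe et al. [2024] conjecture that Transformers learn efficiently only when a bounded number of tokens carries information about the label. Corollary 1 proves a law of this kind for RNI networks, with subgraph counts in place of tokens.

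## 5 Conclusion

We determined the cost of using random node initialization to separate bounded-degree graphs with fixed-depth ReLU networks and noisy gradient descent. Its exponent is proportional to the size of the smallest distinguishing subgraph, for sizes up to $n^{1/30}$. Both bounds come from the alignment between labels and gradients at initialization. The case where the depth grows with the graph remains open.

---

**Organization.** Appendix A collects facts about random ReLU layers. Appendix B proves Theorem 1, and Appendix C proves Theorem 2. The constants $c,C$ may change between lines. They depend only on $L$ in Appendices A and B, and on $L$ and $\Delta$ in Appendix C. Standard Gaussian estimates can be found in Vershynin [2018].

## A Useful lemmas

Call the hidden weights *regular* if $\|W^\ell\|_2\le(L+6)\sqrt m$ for all $\ell$. Under $\pi$, with probability at least $1-Ce^{-m}$,

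$$\|W^\ell\|_2\le(L+5)\sqrt m\ \text{ for all }\ell,\qquad \|a\|\le3/\sqrt m.\tag{1}$$

**Lemma 1.** *For regular weights, all layer inputs and the vectors $\bar h_v,z,\phi$ have norm at most $C$. They are $C$-Lipschitz in $r$ for the maximum norm, and $C/\sqrt m$-Lipschitz in the hidden weights. Their backpropagated Jacobians in the hidden weights have spectral norm at most $C/\sqrt m$, and hence Frobenius norm at most $C$. Moreover, $\mathbb E_\pi\sup_{G,r}\|\nabla_\theta f\|^4\le C$.*

*Proof.* The map $\Phi_W(x)$ is $\|W\|_2/\sqrt m$-Lipschitz in $x$ and $\|(x,1)\|/\sqrt m$-Lipschitz in $W$. The same bounds hold for its backpropagated derivatives. Aggregation and pooling do not increase the maximum norm over nodes. Induction over layers gives the deterministic claims. For arbitrary weights, it bounds $\|\nabla f\|$ by a fixed polynomial in $\|a\|$ and the ratios $\|W^\ell\|_2/\sqrt m$, all of which have bounded moments. ∎

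Let $\omega=(w,b)$ be a standard Gaussian vector. For a function $\alpha$ with $|\alpha|\le K$, put

$$f_\alpha(x)=\mathbb E\,\alpha(\omega)\,\sigma(w\cdot x+b).$$

We say that $f_\alpha$ is *represented with bound $K$*. The next lemma is the usual random-feature estimate [Rahimi and Recht, 2008].

**Lemma 2.** *Let $W$ have independent standard Gaussian rows $\omega_i$, and put $u=m^{-1/2}(\alpha(\omega_i))_{i\le m}$. Then $\|u\|\le K$, and for every fixed $x$,*

$$\mathbb E\exp\Big(\frac{cm\,(u\cdot\Phi_W(x)-f_\alpha(x))^2}{K^2(1+\|x\|^2)}\Big)\le2.$$

*Proof.* The error is an average of $m$ independent centered variables, each with sub-Gaussian norm at most $CK\|(x,1)\|$. ∎

For $M\ge8$, split $[0,1]$ into $M$ equal bins. The *core* of a bin omits an interval of length $M^{-2}$ at each end. The *inner core* omits length $2M^{-2}$ at each end. Choose $C^2$ functions $\chi_i,\psi_i:\mathbb R\to[0,1]$, with second derivatives bounded by $CM^4$, such that:

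- $\chi_i$ is supported in bin $i$ and equals $1$ on its core;
- $\psi_i$ is supported in the core of bin $i$ and equals $1$ on its inner core.

**Lemma 3.** *Each $\chi_i$ and each $\psi_i$ is represented with bound $CM^4$.*

*Proof.* Every compactly supported $C^2$ function $\rho$ satisfies

$$\rho(s)=\int\rho''(t)\,\sigma(s-t)\,dt.\tag{2}$$

For $\rho\in\{\chi_i,\psi_i\}$, take $\alpha(w,b)=\mathbf 1\{1\le w\le2\}\,\rho''(-b/w)/(w^2\varphi(w)\varphi(b))$, where $\varphi$ is the Gaussian density. The substitution $b=-wt$ and (2) give $f_\alpha=\rho$. On the support of $\alpha$ we have $|b|\le2$, which gives the bound. ∎

A polynomial written as a sum of terms $\gamma\prod_j(u_j\cdot x)$ has *weight* $\sum|\gamma|\prod_j\|u_j\|$. Weights add under sums and multiply under products.

**Lemma 4.** *Let $P$ have degree at most $D$ and weight at most $\Lambda$, where $D\ge2$ and $\Lambda\ge1$. For $0<\zeta\le1/2$ and $R_0\ge1$, some function represented with bound $(D^D\Lambda/\zeta)^{C(R_0)}$ is within $\zeta$ of $P$ on $\{\|x\|\le R_0\}$. The bound does not depend on the dimension.*

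*Proof.* By linearity, it suffices to approximate $\prod_{j\le d}(u_j\cdot x)$ within $\zeta'=\zeta/\Lambda$, where $d\le D$ and the $u_j$ are unit vectors.

Let $H(w)$ be the Wick product of $u_1\cdot w,\dots,u_d\cdot w$, divided by $d!$. Then $\mathbb EH^2\le1$, and Gaussian integration by parts gives $\mathbb E\,H(w)(w\cdot x)^d=\prod_j(u_j\cdot x)$.

Let $\rho(s)=s^d\vartheta(s/A)$, where $\vartheta:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Hölder's inequality, replacing $(w\cdot x)^d$ by $\rho(w\cdot x)$ changes the expectation by at most $2(2R_0\sqrt D)^De^{-A^2/(8R_0^2)}$. This is at most $\zeta'/2$ for $A^2=C(R_0)\log(D^D/\zeta')$.

Replacing $H$ by $\tilde H=H\mathbf 1\{|H|\le K_0\}$ changes the expectation by at most $(2A)^D/K_0$. Take $K_0=2(2A)^D/\zeta'$.

By (2), the function $\alpha(w,b)=\tilde H(w)\rho''(-b)/\varphi(b)$ represents $\mathbb E\,\tilde H(w)\rho(w\cdot x)$. Finally, $|\alpha|\le CK_0D^2(2A)^De^{2A^2}$ and $(2A)^D\le D!\,e^{2A}$, which gives the bound. ∎

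## B Upper bound

### B.1 Proof sketch

- Bins turn the random numbers into node names, as in Abboud et al. [2021]. The adjacency matrix under these names is approximately linear in $z$.
- Subgraph counts are polynomials in this matrix. Approximating every entry within $n^{-\Theta(k)}$ would cost $n^{O(k^2)}$. We instead use a coarse approximation and correct it with a polynomial of degree $O(k)$.
- Names collide with inverse-polynomial probability, and the polynomial can then be large enough to dominate the hinge loss. A truncated inclusion–exclusion formula of degree $O(k)$ suppresses these inputs.
- The resulting readout serves as the comparator in a regret bound.

### B.2 A readout of small norm

**Lemma 5.** *Let $y$ have order at most $k\le n^2$, and put $M=\lceil(3n)^8/\epsilon\rceil$. There are constants $C,C'$ such that the following holds for $m\ge M^{C'k}$. With probability at least $1-\epsilon$, (1) holds and there is $a^\star$ with $\|a^\star\|\le R:=M^{Ck}$ and*

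$$\mathbb E_r\big(1-y(G)\,a^\star\cdot\phi(G,r)\big)_+\le\epsilon\qquad\text{for every }G\in\mathcal G.$$

*Proof.* We apply Lemma 2 to the layers $0$, $1$ and $L+1$ in turn, each time conditioning on the earlier layers. The resulting vectors do not depend on $(G,r)$. Call $(G,r)$ *accurate* if all sampling errors at its layer inputs meet the tolerances specified below. Steps 1–4 assume (1) and concern accurate inputs. Step 5 handles the other inputs.

*Step 1: the adjacency matrix.* Lemmas 2 and 3 give vectors $u_i,u_i'$ of norm at most $CM^4$ such that

$$|u_i\cdot h_v^0-\chi_i(r_v)|\le M^{-6J},\qquad|u_i'\cdot h_v^0-\psi_i(r_v)|\le M^{-6J}.$$

The integer $J=O(k)$ is fixed in Step 3.

Call $r$ *clean* if the $r_v$ lie in the cores of distinct bins. Naming nodes by their bins then gives a graph on $[M]$, which is a copy of $G$ together with isolated nodes. Let $A_e\in\{0,1\}$ be its edge indicators.

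For $e=\{i,j\}$ with $i<j$, consider the quadratic polynomial $n\Delta(u_i\cdot x')(u_j\cdot x'')$ in the input $(x',x'')$ of layer 1. For clean $r$, its average over nodes is

$$\sum_v\sum_{u\sim v}(u_i\cdot h^0_v)(u_j\cdot h^0_u)=A_e\pm3n^2M^{-6J}.$$

Lemmas 2 and 4 approximate this polynomial within $M^{-5}$ by a linear function of $h_v^1$. We obtain vectors $U_e$ with $\|U_e\|\le M^C$ such that $|U_e\cdot z-A_e|\le M^{-4}$ for clean $r$.

*Step 2: error correction.* This step follows an idea of Sherstov [2013]. Put $X_e=2U_e\cdot z-1$. For clean $r$ we have $|1-X_e^2|\le M^{-3}$, and

$$2A_e-1=X_e\big(1-(1-X_e^2)\big)^{-1/2}=X_e\sum_{j\ge0}\gamma_j(1-X_e^2)^j,\qquad\gamma_0=1,\quad0<\gamma_j\le1.$$

Thus $A_e=\sum_{j\ge0}T_j(X_e)$, where $T_0(X)=(1+X)/2$ and $T_j(X)=\gamma_jX(1-X^2)^j/2$ for $j\ge1$. We have $|T_j(X_e)|\le2M^{-3j}$. As a polynomial in $z$, $T_j(X_e)$ has degree at most $2j+1$ and weight at most $M^{C(2j+1)}$.

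Expand a product of at most $k$ indicators $A_e$ in this way, and keep the terms whose indices sum to at most $4k$. At most $2^{j+k}$ index tuples have sum $j$. The error is therefore at most

$$\sum_{j>4k}2^{j+2k}M^{-3j}\le4^kM^{-8k}.$$

Each count in $p$ is a sum of at most $M^{2k}$ such products, and $4n^{3k}M^{2k}4^kM^{-8k}\le1$. Applying the truncation to $4p$ gives a polynomial $P(z)$ of degree at most $9k$ and weight $M^{O(k)}$. For some integer constant $C_1$,

$$y(G)P(z)\ge3\ \text{ for clean }r,\qquad|P(z)|\le M^{C_1k}\ \text{ for all }r.\tag{3}$$

The constant $C_1$ does not depend on $J$, because the norm bounds in Step 1 do not.

*Step 3: a filter for collisions.* Fix $J=4(C_1+1)k$. For $S\subseteq[n]$, put

$$g(S)=\sum_{\iota:S\to[M]\text{ injective}}\ \prod_{v\in S}\psi_{\iota(v)}(r_v)\ \in[0,1],$$

and write $g=g([n])$. If $g>0$, then $r$ is clean. Define

$$\hat g(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(S'),\qquad g_J=\sum_{|S|\le J}\hat g(S).$$

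Then $g=\sum_S\hat g(S)$ and $|g_J|\le(3n)^J$.

Call $v$ *defective* if $r_v$ lies outside the inner cores or shares its bin with another node. Adding a non-defective node to a set $S'$ does not change $g(S')$. Hence $\hat g(S)=0$ unless all nodes of $S$ are defective. It follows that $g_J=g$ whenever at most $J$ nodes are defective.

Reveal the $r_v$ in order. Call $v$ a *trigger* if $r_v$ lies outside the inner cores or in an already occupied bin. Each node is a trigger with conditional probability at most $3n/M$. There are at most twice as many defective nodes as triggers. Therefore

$$\Pr[g<1]\le\frac{3n^2}M,\qquad\mathbb E|g_J-g|\le2(3n)^J\Big(\frac{3n^2}M\Big)^{J/2}\le2M^{-J/4}.\tag{4}$$

Put $N_i=\sum_v\psi_i(r_v)$. Since the bins are disjoint, $\sum_{|S|=j}g(S)$ is the $j$-th elementary symmetric polynomial in $N_1,\dots,N_M$. So $g_J$ is a polynomial in the $N_i$ of degree at most $J$. The absolute values of its coefficients sum to at most $(n+1)^J(M+1)^J\le M^{2J}$.

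Substitute $\sum_vu_i'\cdot h_v^0$, which is linear in $z$, for $N_i$. This gives a polynomial $\tilde g(z)$ of degree at most $J$ and weight $M^{O(J)}$, with $|\tilde g-g_J|\le M^{5J}M^{-6J}=M^{-J}$.

*Step 4: the readout.* The polynomial $\tilde gP$ has degree $O(k)$ and weight $M^{O(k)}$. Since $k\le M$, Lemmas 2 and 4 give $a^\star$ with $\|a^\star\|\le M^{Ck}$ and $|a^\star\cdot\phi-\tilde gP|\le1$. By (3), $ygP\ge3g$ whether or not $r$ is clean. Hence

$$(1-y\,a^\star\cdot\phi)_+\le3\cdot\mathbf 1\{g<1\}+M^{C_1k}\big(|g_J-g|+M^{-J}\big).$$

By (4), the right side has expectation at most $(9n^2+3)/M\le\epsilon/2$.

*Step 5: inaccurate inputs.* A fixed $(G,r)$ involves at most $M^3$ sampling errors. All representation bounds and inverse tolerances are $M^{O(k)}$. For large $C'$, Lemma 2 shows that the probability that (1) holds and $(G,r)$ is inaccurate is at most $e^{-\sqrt m}$.

Under (1) the loss never exceeds $1+CR$. The expected contribution of inaccurate inputs, summed over all graphs, is therefore at most $2^{n^2}(1+CR)e^{-\sqrt m}\le\epsilon^2/4$. By Markov's inequality, this contribution exceeds $\epsilon/2$ with probability at most $\epsilon/2$. Finally, (1) fails with probability at most $\epsilon/2$. ∎

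### B.3 Proof of Theorem 1

Since $\nabla_af=\phi$, part 1 follows from Lemma 5 with $u=(0,\dots,0,a^\star)$.

For part 2, we take $\eta=\epsilon$ and prove the bound $C\epsilon$. Rescaling $\epsilon$ then gives the statement. We may assume that $T\ge R^2/\epsilon^2$ and that Lemma 5 applies. Let $\mathcal E$ be the event that its conclusion holds and that every $\xi_t$ satisfies (1). Then $\Pr[\mathcal E^c]\le2\epsilon$.

On $\mathcal E$, we claim that the hidden weights stay within distance $1$ of their initial values and that $\|a_t\|\le CT$. Suppose this holds up to time $t$. Then the weights are regular, and noise and decay together move $\theta_t$ by at most $\tau(\|\theta_t\|+\|\xi_t\|)\le C/m$. By Lemma 1, each step moves $a$ by at most $C$ and the hidden weights by at most $CT/\sqrt m$. Since $CT^2/\sqrt m\le1$, the claim follows by induction. In particular, the features $\phi$ stay within $C/\sqrt m$ of their initial values on every input.

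Let $\ell_t(a)$ be the hinge loss on batch $t$ as a function of the readout, with the current hidden weights held fixed. Let $\ell_t^0(a)$ be the same loss with the initial hidden weights. The function $\ell_t$ is convex and $C$-Lipschitz, so

$$\|a_{t+1}-a^\star\|^2\le\|a_t-a^\star\|^2-2\eta\big(\ell_t(a_t)-\ell_t(a^\star)\big)+C\eta^2+CT/m.$$

Also $\ell_t(a^\star)\le\ell^0_t(a^\star)+CR/\sqrt m$. Summing over $t$ gives, on $\mathcal E$,

$$\frac1T\sum_t\ell_t(a_t)\le\frac1T\sum_t\ell_t^0(a^\star)+C\epsilon.$$

The error rate on batch $t$ is at most $\min\{1,\ell_t(a_t)\}$, and its conditional expectation is $\mathrm{err}_t$. When the conclusion of Lemma 5 holds, $\ell_t^0(a^\star)$ has conditional expectation at most $\epsilon$, because $r$ is fresh. Taking expectations completes the proof. ∎

## C Lower bound

Throughout this appendix, $G$, $G'$ and $k$ satisfy the hypotheses of Theorem 2. We write

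$$\mathbb D[X]=\mathbb E_rX(G,r)-\mathbb E_rX(G',r).$$

### C.1 Proof sketch

- Equal subgraph counts imply that sums of local statistics have equal low-order moments.
- A cumulant expansion then shows that the characteristic functions of $w\cdot z$ nearly agree at frequencies up to $n^{3/4}$.
- Matching moments does not control a ReLU, which also responds to higher frequencies. There we show that the random node features make both characteristic functions very small.
- Plancherel's theorem combines the two ranges.

### C.2 Useful lemmas

A *local statistic* $Y_v$ is a bounded, isomorphism-invariant function of the rooted ball of radius $L$ around $v$, together with the values of $r$ on that ball. For fixed weights, $\bar h_v$ and its Jacobian are local statistics. A *local average* has the form $X=\frac1n\sum_vX_v$ for a local statistic $X_v$.

Put $\beta=(\Delta+1)^L$, which bounds the size of a ball, and put $q=\lfloor k/(\Delta\beta)\rfloor$. We take the constant $C$ in Theorem 2 large enough that $q\ge20$.

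**Lemma 6.** *Every real local statistic satisfies $\mathbb D\big[(\sum_vY_v)^j\big]=0$ for $j\le q$.*

*Proof.* For an edge set $S$, let $Y_v(S)$ be the statistic in the graph $([n],S)$, and put $\hat Y_v(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Y_v(S')$.

An edge of $S$ outside the ball of $v$ in $([n],S)$ affects none of the values $Y_v(S')$. Hence $\hat Y_v(S)=0$ unless $|S|\le\Delta\beta$. Since $Y_v=\sum_{S\subseteq E(G)}\hat Y_v(S)$,

$$\mathbb E_r\Big(\sum_vY_v\Big)^j=\sum_{\substack{S\subseteq E(G)\\|S|\le j\Delta\beta}}\Gamma(S),\qquad\Gamma(S)=\sum_{v_1,\dots,v_j}\ \sum_{S_1\cup\dots\cup S_j=S}\mathbb E_r\prod_{i\le j}\hat Y_{v_i}(S_i).$$

The $r_v$ are exchangeable, so $\Gamma(S)$ depends only on the isomorphism type of $([n],S)$. The moment is therefore a fixed linear combination of counts of patterns with at most $k$ edges. ∎

We use the following result of Féray et al. [2016, Chapter 9]. Let $Y_1,\dots,Y_n$ satisfy $|Y_v|\le A$. Suppose that they have a dependency graph of maximum degree $D$, meaning that disjoint subfamilies with no edge between them are independent. Then the cumulants of their sum satisfy

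$$|\kappa_j|\le2^{j-1}j^{j-2}\,n\,(D+1)^{j-1}A^j.\tag{5}$$

Truncating the logarithm in the next proof follows Barvinok [2016] and Patel and Regts [2017].

**Lemma 7.** *Put $\delta=n^{-q/20}$. Let $Y_v$ be a real local statistic with $|Y_v|\le n^{-1/8}$, and let $X$ be a vector-valued local average with $\|X_v\|\le1$. Then*

$$\big\|\mathbb D\big[Xe^{i\sum_vY_v}\big]\big\|^2\le18\delta.$$

*Proof.* First suppose only that $|Y_v|\le2n^{-1/8}$. Joining nodes at distance at most $2L$ gives a dependency graph with $D+1\le\beta^2$. By (5), $|\kappa_j|/j!\le n\lambda^j$, where $\lambda=4e\beta^2n^{-1/8}\le n^{-1/9}\le1/2$.

The series $K(\zeta)=\sum_j\kappa_j\zeta^j/j!$ therefore converges for $|\zeta|<2$. By analytic continuation, $e^{K(i)}=\mathbb Ee^{i\sum Y_v}$, and in particular $\mathrm{Re}\,K(i)\le0$. By Lemma 6, the first $q$ cumulants agree for the two graphs. The exponential is $1$-Lipschitz on the left half-plane, so

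$$\big|\mathbb D[e^{i\sum Y_v}]\big|\le2n\sum_{j>q}\lambda^j\le2n^{1-q/9}\le\delta.\tag{6}$$

Now let $u$ be a real unit vector. Apply (6) to $Y_v$ and to $Y_v+\sqrt\delta\,u\cdot X_v/n$, and subtract. Since $|e^{ix}-1-ix|\le x^2/2$, we obtain

$$\sqrt\delta\,\big|\mathbb D[(u\cdot X)e^{i\sum Y_v}]\big|\le3\delta.$$

Thus the real and imaginary parts of the vector each have norm at most $3\sqrt\delta$. ∎

Let $\Sigma$ be the covariance matrix of $h_v^0$ over $r_v$.

**Lemma 8.** *With probability at least $1-e^{-\sqrt n}$ over $W^0$, the matrix $\Sigma$ has at least $n^{1/25}/3$ eigenvalues of size at least $n^{-1/2}$.*

*Proof.* Use $M=\lceil n^{1/25}\rceil$ bins, and let $u_i$ be the vector that Lemmas 2 and 3 give for $\chi_i$. Integrate the bound of Lemma 2 over $r$ and apply Jensen's inequality. This gives $\|u_i\cdot h^0-\chi_i\|_{L^2[0,1]}\le1/(4M)$ for all $i$, except with probability $2Me^{-cm/M^{10}}\le e^{-\sqrt n}$.

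For $x\in\mathbb R^{\lfloor M/2\rfloor}$, the function $\chi=\sum_ix_i\chi_i$ vanishes on $[1/2,1]$. Hence $\mathrm{Var}\,\chi\ge\frac12\mathbb E\chi^2\ge\|x\|^2/(4M)$. The vector $u=\sum_ix_iu_i$ then satisfies

$$u^\top\Sigma u\ge\frac{\|x\|^2}{16M},\qquad\|u\|^2\le CM^9\|x\|^2.$$

By the min–max principle, $\lfloor M/2\rfloor$ eigenvalues are at least $cM^{-10}\ge n^{-1/2}$. ∎

**Lemma 9.** *Fix regular $W^0,\dots,W^L$ that satisfy the conclusion of Lemma 8. Let $X$ be a fixed local average with $\|X_v\|\le1$, and let $(w,b)$ be standard Gaussian. Put*

$$D_X(w,b)=\mathbb D\big[X\,\mathbf 1\{w\cdot z+b>0\}\big],\qquad F(w,b)=\mathbb D\big[\sigma(w\cdot z+b)\big].$$

*Then $\mathbb E\|D_X\|^2\le n^{-ck}$ and $\mathbb EF^2\le n^{-ck}$.*

*Proof.* Call $w$ *tame* if $|w\cdot\bar h_v|\le n^{1/8}$ for all balls and all values of $r$. There are at most $C$ types of balls. By Lemma 1, on each type $\bar h_v$ is a bounded $C$-Lipschitz function of at most $\beta$ variables. Dudley's inequality bounds the expected supremum of $|w\cdot\bar h_v|$ by $C$. By Gaussian concentration, $w$ is tame except with probability $e^{-cn^{1/4}}$. The same argument applies to $h_v^0$ in place of $\bar h_v$.

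Put $\nu_w(t)=\mathbb D[Xe^{itw\cdot z}]$. Lemma 6 gives $\mathbb D[X]=0$. For tame $w$, it follows that $D_X(w,\cdot)$ is supported in $[-n^{1/8},n^{1/8}]$ and has Fourier transform $\nu_w(t)/(it)$. Hence

$$\int\|D_X(w,b)\|^2\,db=\frac1{2\pi}\int\frac{\|\nu_w(t)\|^2}{t^2}\,dt.\tag{7}$$

*Low frequencies.* Let $w$ be tame and $|t|\le n^{3/4}$. Lemma 7 applies with $Y_v=t\,w\cdot\bar h_v/n$ and gives $\|\nu_w(t)\|^2\le18\delta$. Since $\nu_w(0)=0$, we also have $\|\nu_w(t)\|\le2n^{1/8}|t|$. This range therefore contributes at most $Cn^{1/8}\sqrt\delta$ to (7).

*High frequencies.* Let $|t|\ge n^{3/4}$, and let a tilde denote evaluation at an independent copy of $r$. Write $z^0=\frac1n\sum_vh_v^0$ for the first block of $z$. For either graph,

$$\mathbb E_w\big\|\mathbb E_rXe^{itw\cdot z}\big\|^2=\mathbb E\,\langle X,\tilde X\rangle\,e^{-t^2\|z-\tilde z\|^2/2}\le\mathbb E\,e^{-n^{3/2}\|z^0-\tilde z^0\|^2/2}=:Q.$$

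The vector $z^0$ is an average of $n$ independent vectors. For a standard Gaussian $w'\in\mathbb R^m$, we therefore have

$$Q=\mathbb E_{w'}\Big[\Big(\mathbb E_{r,\tilde r}\cos\big(n^{-1/4}\,w'\cdot(h_1^0-\tilde h_1^0)\big)\Big)^n\Big].$$

The inner expectation is the squared modulus of a characteristic function, so it lies in $[0,1]$. For tame $w'$, the argument of the cosine lies in $[-1,1]$, where $\cos x\le1-x^2/3$. Consequently,

$$Q\le e^{-cn^{1/4}}+\mathbb E\,e^{-\frac23\sqrt n\,w'^\top\Sigma w'}=e^{-cn^{1/4}}+\det\big(I+\tfrac43\sqrt n\,\Sigma\big)^{-1/2}\le e^{-cn^{1/25}}.$$

Thus $\mathbb E_w\|\nu_w(t)\|^2\le4Q$ throughout this range.

*Combining the ranges.* By (7),

$$\mathbb E_w\Big[\mathbf 1\{w\text{ tame}\}\int\|D_X\|^2\,db\Big]\le Cn^{1/8-q/40}+Ce^{-cn^{1/25}}.\tag{8}$$

We have $q\ge\max\{20,ck\}$ and $k\le n^{1/30}$. The right side of (8) is therefore at most $n^{-ck}$, even after multiplication by $2n^{1/8}$. The density of $b$ is at most $1$, and $\|D_X\|\le2$ always. This proves the first claim.

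For the second claim, take $X=1$, so that $F(w,b)=\int_{-\infty}^bD_1(w,b')\,db'$. For tame $w$, Cauchy–Schwarz gives $F^2\le2n^{1/8}\int D_1^2$, and (8) applies. For all $w$, $|F|$ is at most the sum of $\mathbb E_r|w\cdot z|$ over the two graphs, so $\mathbb EF^4\le C$. By Cauchy–Schwarz, the remaining $w$ contribute at most $Ce^{-cn^{1/4}}$. ∎

### C.3 Proof of Theorem 2

**Part 1.** Put $\Psi=\mathbb D[\nabla_\theta f]$ and $V=(W^0,\dots,W^L)$. The hypotheses of Lemma 9 on $V$ fail with probability at most $Ce^{-\sqrt n}$. By the fourth-moment bound of Lemma 1, this event contributes at most $Ce^{-\sqrt n/2}$ to $\mathbb E\|\Psi\|^2$.

Fix any other $V$, and let $\omega_i=(w_i,b_i)$ be the rows of $W^{L+1}$. The blocks of $\Psi$ are

$$\Psi_{a_i}=\frac{F(\omega_i)}{\sqrt m},\qquad\Psi_{\omega_i}=\frac{a_i\,D_{(z,1)}(\omega_i)}{\sqrt m},\qquad\Psi_V=\frac1{\sqrt m}\sum_ia_i\,D_{\partial z/\partial V}(\omega_i)^\top w_i.$$

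By Lemma 1, both $(z,1)$ and $\partial z/\partial V$ are local averages whose terms have norm at most $C$. Lemma 9 bounds the total mean square of the first two kinds of blocks by $Cn^{-ck}$.

For the last block, write $D=D_{\partial z/\partial V}$. The $a_i$ are independent and centered with variance $m^{-2}$, and $\|D\|\le C$. Hence

$$\mathbb E\|\Psi_V\|^2\le m^{-2}\,\mathbb E\big[\|w\|^2\|D\|^2\big]\le Cm^{-1}\big(\mathbb E\|D\|^2\big)^{1/2}.$$

Lemma 9 bounds this term as well. Decreasing $c$ proves part 1.

**Part 2.** For every $u$,

$$\mathbb E\big(1-y\langle u,\nabla f\rangle\big)_+\ge1-\tfrac12\langle u,\Psi\rangle.$$

Hence $\mathrm{FLA}_{1/2}\ge\|\Psi\|^{-2}$. Markov's inequality and part 1 give the claim.

**Part 3.** Compare Algorithm 1 with the process that draws the same batches but uses $\eta=0$. In that process, $\theta_t\sim\pi$ for every $t$. Since $\pi$ is invariant under $a\mapsto-a$, its expected error is at least $1/2$.

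Under (1), we have $|f|\le C/\sqrt m<1$ on all inputs. The hinge loss is then in its linear range, and its population gradient equals $-\Psi/2$. Part 1 and Lemma 1 show that, in the comparison process,

$$\mathbb E\|g_t\|^2\le\tfrac14n^{-ck}+Ce^{-m/2}+C/B\le n^{-ck}+C/B.$$

Given the current weights and batch, the two updates are Gaussian with means that differ by $\eta g_t$. They have the same covariance, which is at least $\tau^2m^{-2}I$. By the chain rule, the relative entropy of the comparison process with respect to Algorithm 1 is at most

$$\frac{T\eta^2m^2}{2\tau^2}\big(n^{-ck}+C/B\big).$$

The error $\mathrm{err}_t$ is a function of $\theta_t$ with values in $[0,1]$, so Pinsker's inequality completes the proof. ∎
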